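# The sharp dimension threshold for simultaneous bootstrap inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous confidence bands for $d$ means, such as the risks of $d$ predictors evaluated on one test set, are usually calibrated by the bootstrap. Under an arbitrary covariance, $n\gg\log^5 d$ observations are known to suffice, and the right power has been conjectured to be three. We determine the threshold for i.i.d. data. With bounded coordinates, the Gaussian approximation holds and the bootstrap bands are asymptotically exact if and only if $n\gg\log^3 d$. With unbounded coordinates the conjecture fails: the threshold is $\log^3 d\,\log\log d$ for sub-Gaussian data and $\log^3 d\,(\log\log d)^2$ for sub-exponential data. The same thresholds are attained when only block means are resampled, however slowly the number of blocks grows. The main tool is a comparison inequality for expected maxima whose error does not depend on the number of summands.

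## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors in $\mathbb R^d$ with unknown mean $\mu$ and covariance $\Sigma$, and let $\bar X$ be their average. For instance, $X_{ij}$ may be the loss of the $j$-th predictor on the $i$-th test example, or the output at the $j$-th query point of the $i$-th independently trained member of an ensemble. In such applications $d$ is large and many coordinates are nearly identical, so we place no restriction on the correlations. Put
$$Z:=\sqrt n(\bar X-\mu),\qquad G\sim\mathcal N(0,\Sigma).$$
The goal is a data-driven $\hat q$ with $\mathbb P\{\|Z\|_\infty\le\hat q\}\to1-\gamma$, so that the intervals $\bar X_j\pm\hat q/\sqrt n$ cover all $\mu_j$ at the nominal level. We ask how large $n$ must be for the bootstrap to deliver such a $\hat q$.

Chernozhukov, Chetverikov and Kato (2013, 2017) proved that $n\gg\log^7d$ suffices for sub-exponential coordinates, both for the bootstrap and for approximating $Z$ by $G$. They conjectured that the power can be lowered to three (Remark 2.1 of the 2017 paper). Deng and Zhang (2020), Koike (2021) and Chernozhukov, Chetverikov, Kato and Koike (2022) reached the fifth power. The last of these papers bounds the approximation error over rectangles by a multiple of $(\log^5(dn)/n)^{1/4}$. We know of no better power for an arbitrary covariance. In the other direction, independent skewed coordinates show that the Gaussian approximation needs $n\gg\log^3d$ (Koike, 2021).

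The third power has been approached only with extra structure or a weaker conclusion. Koike (2021) assumes a common factor. Fang and Koike (2021) and Chernozhukov, Chetverikov and Koike (2023) bound the smallest eigenvalue of $\Sigma$ from below, which excludes similar predictors. Deng (2020) inflates the critical value and obtains conservative coverage. Recent preprints treat neighbouring questions: optimal widths (arXiv:2612.47154), refinements for studentized maxima (arXiv:2612.33613, arXiv:2612.45061) and moderate deviations (arXiv:2612.11551).

The obstacle already appears for expected maxima. Take fixed vectors $a_i\in[-1,1]^d$ and replace the random signs in $\mathbb E\max_j\sum_i\varepsilon_ia_{ij}$ by Gaussian variables. The classical bounds on the change are $n^{1/3}\log^{2/3}d$ (Chatterjee, 2005) and $n^{1/4}\log^{3/4}d$ (Talagrand, 2002). They grow with $n$ because every replaced summand contributes its own error.

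Our contribution starts with a proof that this change is $O(\log d)$ for every $n$. From it we derive a Gaussian approximation and the validity of three bootstrap schemes, one of which sees only block means. We then show that the resulting condition on $n$ and $d$ is necessary, including its iterated logarithm. For i.i.d. observations this confirms the conjectured threshold in the bounded case and refutes it in the sub-exponential case.

## 2 The method

Draw weights $w\in\mathbb R^n$ independently of the data and form the replicate
$$Z^\flat:=n^{-1/2}\sum_{i=1}^nw_i(X_i-\bar X).$$
Write $\mathbb P^\flat$ for probability conditional on the data, and set
$$\hat q:=\inf\{x:\mathbb P^\flat\{\|Z^\flat\|_\infty\le x\}\ge1-\gamma\}.$$
We study three choices of weights.

**(a) Half-sampling of blocks.** The sample is split into an even number $P$ of equal blocks. A uniformly random half of the blocks receives the weight $+1$ and the rest receive $-1$. Then $Z^\flat/\sqrt n$ is the average of the selected block means minus $\bar X$. In asymptotic statements we assume $P\to\infty$, at any rate.

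**(b) Multiplier bootstrap.** The $w_i$ are i.i.d. from a fixed sub-exponential law with mean zero and variance one.

**(c) Efron's bootstrap.** The numbers $w_i+1$ are the counts in $n$ draws with replacement from $\{1,\dots,n\}$.

**Remark 1.** Scheme (a) suits distributed data, since each machine sends one vector. Resampling machine-level quantities for simultaneous inference was proposed by Yu, Chao and Cheng (2020) and Avanesov (2021). Half-sampling goes back to McCarthy (1969).

**Remark 2.** We put signs on the blocks because they make $\|w\|^2=n$ exactly. Gaussian or multinomial block weights rescale a replicate by a random factor $1+O(P^{-1/2})$. A maximum of $d$ independent normal variables has relative spread of order $1/\log d$, so this factor is negligible only when $P\gg\log^2d$.

## 3 Theoretical analysis

Throughout, $n,d\ge3$ and $L:=\log d$. The Euclidean norm is $\|\cdot\|$, and $\max z$ is the largest coordinate of a vector $z$. Inequalities between vectors are coordinatewise. The letter $C$ denotes constants that are universal, except that they may depend on the tail parameter of the multipliers. For integrable random vectors define
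$$\zeta(U,W):=\sup_{y\in\mathbb R^d}\big|\mathbb E\max(U+y)-\mathbb E\max(W+y)\big|.$$

### 3.1 General theory

The first result is the comparison inequality.

**Theorem 1.** *Let $\xi_1,\dots,\xi_n$ be independent with mean zero, variance one and $\mathbb Ee^{|\xi_i|/K}\le2$. Let $g_1,\dots,g_n$ be independent standard normal variables. For all $a_1,\dots,a_n\in\mathbb R^d$,*
$$\zeta\Big(\sum_i\xi_ia_i,\ \sum_ig_ia_i\Big)\le C_K\,\max_i\|a_i\|_\infty\,\log d .$$

For the observations we need two assumptions, both on single coordinates.

**Assumption 1 (Tails).** There are $B>0$ and $\alpha\in[1,\infty]$ such that $\mathbb E\exp\{(|X_{1j}-\mu_j|/B)^\alpha\}\le2$ for all $j$. For $\alpha=\infty$ this means $|X_{1j}-\mu_j|\le B$.

**Assumption 2 (Variances).** $\Sigma_{jj}\ge1$ for all $j$.

Set
$$\tau:=B(2\log n)^{1/\alpha},\qquad\delta:=\frac{\tau^2\log^3d}{n},$$
so that $\tau=B$ in the bounded case.

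**Theorem 2.** *Under Assumption 1, $\zeta(Z,G)\le C\tau L/\sqrt n$. If Assumption 2 also holds, then*
$$\varrho:=\sup_{l,u\in\mathbb R^d}\big|\mathbb P\{l\le Z\le u\}-\mathbb P\{l\le G\le u\}\big|\le C\delta^{1/4}.$$

In the next two theorems $n\to\infty$, the level $\gamma\in(0,1)$ is fixed, and the dimension and the distribution may vary with $n$.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\delta\to0$. For each of the schemes (a), (b) and (c),*
$$\sup_x\big|\mathbb P^\flat\{\|Z^\flat\|_\infty\le x\}-\mathbb P\{\|Z\|_\infty\le x\}\big|\to0$$
*in probability, and $\mathbb P\{\|Z\|_\infty\le\hat q\}\to1-\gamma$.*

**Theorem 4.** *Fix $\alpha\in[1,\infty]$ and $B=6$. Along any sequence of pairs $(n,d)$ with $\liminf\delta>0$ there are distributions satisfying Assumptions 1 and 2 such that, for each of the three schemes,*
$$\liminf\varrho>0\qquad\text{and}\qquad\limsup\mathbb P\{\|Z\|_\infty\le\hat q\}<1-\gamma.$$
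*If $\delta\to\infty$, then $\varrho\to1$ and the coverage tends to zero.*

Together these results identify the threshold.

**Corollary 1.** *Fix $\alpha$, $B\ge6$ and one of the schemes, and let $d=d_n$. Consider all distributions satisfying Assumptions 1 and 2. The following statements are equivalent:*

1. *$\log^3d\,(\log\log d)^{2/\alpha}=o(n)$;*
2. *$\varrho\to0$ uniformly over these distributions;*
3. *the coverage tends to $1-\gamma$ uniformly over these distributions.*

*Proof.* By Theorems 2–4, applied along subsequences, statements 2 and 3 are each equivalent to $\delta\to0$. It remains to compare $\delta$ with $L^3(\log L)^{2/\alpha}/n$. Both tend to zero when $L\le n^{1/4}$, and both are at least one when $L\ge n$. In between, $\log L\asymp\log n$. ∎

The proof of Theorem 1 replaces the summands one at a time, but measures the error of a step in a different way from the usual Lindeberg argument. Smooth the maximum and average it over the Gaussian summands that are still present. The gradient of the resulting function is a probability vector, namely the law of a randomized maximizing index. Its entries are log-concave and sum to one. These two facts bound the third derivative in the Lindeberg step by the Fisher information that the index carries about the replaced summand.

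An index with $d$ values carries at most $\log d$ nats in total, so the errors should sum to $O(\log d)$. The chain rule does not apply directly, because the law of the index changes with every replacement. We therefore pass to convex conjugates, where the successive laws can be chosen to form a martingale. Martingales of posterior laws and their entropy budget are familiar from repeated games (De Meyer, 1998; Neyman, 2013), and Russo and Zou (2016) use the information in a selected index to control selection bias.

Theorem 2 follows by doubling. Two applications of Theorem 1 turn a sum into one with twice as many terms, each smaller by a factor $\sqrt2$. Iterating leads to the Gaussian law, and the errors form a geometric series. The details are in Appendices A and B. Theorems 3 and 4 are proved in Appendices C and D.

**Remark 3.** The threshold is sharp, and so is the order of the bound on $\zeta$ (see Section 4). We do not claim that the exponent $1/4$ in the bound on $\varrho$ is optimal. Our proof of Theorem 2 uses that the observations are identically distributed.

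### 3.2 Test errors of a family of predictors

Let $d$ predictors be fixed before a test set of size $n$ is drawn, and let their losses $X_{ij}$ lie in $[0,1]$. Suppose all loss variances are at least a constant $v\le1/36$. Apply Theorem 3 to $X_i/\sqrt v$ with $\alpha=\infty$. The bootstrap band for the $d$ risks is then asymptotically exact whenever $d=\exp(o(n^{1/3}))$, whatever the similarities between the predictors. The fifth-power results give $d=\exp(o(n^{1/5}))$. The new range cannot be enlarged, since for $\alpha=\infty$ the map $x\mapsto(x+3)/6$ turns the example of Section 4 into such losses.

Expected errors need no condition on the variances. Theorems 1 and 2 immediately give the following.

**Corollary 2.** *For losses in $[0,1]$,*
$$\Big|\mathbb E\min_j\bar X_j-\mathbb E\min_j\big(\mu_j+G_j/\sqrt n\big)\Big|\le\frac{C\log d}{n}.$$
*If a class of $[-1,1]$-valued functions has at most $d$ distinct restrictions to a sample of size $n$, then its empirical Rademacher and Gaussian complexities, normalized by $1/n$, differ by at most $C\log d/n$.*

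By Sauer's lemma the last bound is $CV\log(en/V)/n$ for a binary class of VC dimension $1\le V\le n$.

## 4 An extremal example

This section describes the distribution behind Theorem 4. Put
$$D:=\big\lfloor\min\{\sqrt{d/2},\ \exp(n^{2/5})\}\big\rfloor,\qquad\lambda:=\log D,\qquad t:=(\log n)^{1/\alpha}.$$
One observation is built from the following independent variables:

- random signs $Y_1,\dots,Y_D$;
- a Bernoulli variable $\beta$ with mean $\lambda/(2n)$;
- variables $Q_1,\dots,Q_D$, each equal to $2$ with probability $1/3$ and to $-1$ otherwise.

Its coordinates are the $2D^2$ numbers
$$\pm Y_j+t\beta Q_k,\qquad j,k\le D,\tag{1}$$
with repetitions to reach dimension $d$.

The signs produce a maximum that fluctuates on the scale $\lambda^{-1/2}$. The second term is nonzero for only about $\lambda/2$ observations, and it adds an almost deterministic shift. With $b:=t\lambda/\sqrt n$, Appendix D shows that the shift is asymptotically as follows.

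| Statistic | Shift |
|---|---|
| $\lVert Z\rVert_\infty$ | $b$ |
| $\lVert G\rVert_\infty$ | $\sqrt2\,b$ |
| $\lVert Z^\flat\rVert_\infty$ | at most $3b/4$ |

These differences matter as soon as $b\sqrt\lambda$ does not vanish. Because the second term is rare, it can be as large as $(\log n)^{1/\alpha}$ without violating Assumption 1. This is the source of the iterated logarithm. The failure includes Efron's bootstrap and multipliers that match third moments.

The vector $(t\beta Q_k)_{k\le D}$ alone shows that the bound on $\zeta$ in Theorem 2 has the right order for $1\ll L\le n^{2/5}$. The expected maximum of its normalized sum is at most $b$, while that of its Gaussian counterpart is $(\sqrt2+o(1))b$.

## References

Avanesov, V. (2021). Uncertainty quantification for distributed regression. arXiv:2105.11425.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

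Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50.

Chernozhukov, V., Chetverikov, D. and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.* 33.

De Meyer, B. (1998). The maximal variation of a bounded martingale and the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 34.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48.

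Fang, X. and Koike, Y. (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.* 31.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* 21.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Koike, Y. (2021). Notes on the dimension dependence in high-dimensional central limit theorems for hyperrectangles. *Jpn. J. Stat. Data Sci.* 4.

McCarthy, P. J. (1969). Pseudo-replication: half samples. *Rev. Int. Statist. Inst.* 37.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis.*

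Neyman, A. (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS.*

Talagrand, M. (2002). Gaussian averages, Bernoulli averages, and Gibbs' measures. *Random Structures Algorithms* 21.

Yu, Y., Chao, S.-K. and Cheng, G. (2020). Simultaneous inference for massive data: distributed bootstrap. *ICML.*

arXiv:2612.11551. High-dimensional moderate deviations and Gaussian bootstrap over rectangles.

arXiv:2612.33613. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums.

arXiv:2612.45061. Satterthwaite-type approximation for suprema of studentized empirical processes.

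arXiv:2612.47154. Optimal widths of simultaneous confidence intervals for high-dimensional means.

## A Proof of Theorem 1

Both sides of the inequality are homogeneous in $(a_i)$. We may therefore assume $\max_i\|a_i\|_\infty=\eta$, where $\eta=\eta(K)$ is chosen in Lemma 2. Put $\operatorname{lse}(z):=\log\sum_je^{z_j}$ and
$$V_k(z):=\mathbb E\operatorname{lse}\Big(z+\sum_{i>k}g_ia_i\Big),\qquad k=0,\dots,n.$$
Thus $V_n=\operatorname{lse}$ and $V_{k-1}(z)=\mathbb EV_k(z+g_ka_k)$.

Let $\Delta$ be the set of probability vectors with positive entries. For $q\in\Delta$ define
$$V_k^*(q):=\sup_z\{\langle q,z\rangle-V_k(z)\}.$$
Jensen's inequality gives $V_k(z)\ge\max z$, so $-V_k(0)\le V_k^*\le0$ on $\Delta$. The supremum is attained at every $z$ with $\nabla V_k(z)=q$. Square roots of vectors are taken coordinatewise, and we use the standard inequality $\|\sqrt q-\sqrt p\|^2\le\mathrm{KL}(q\|p)$.

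**Lemma 1.** *Let $V$ be one of the $V_k$ and let $p:=\nabla V$.*

1. *The map $p$ takes values in $\Delta$. Each $p_j$ is smooth and log-concave, and the derivative of $\log p_j$ in a direction $a$ is at most $2\|a\|_\infty$ in absolute value.*
2. *For $q\in\Delta$ and $z\in\mathbb R^d$,* $\ V^*(q)\ge\langle q,z\rangle-V(z)+\mathrm{KL}(q\|p(z))$.
3. *Let $\xi$ be centered, $a\in\mathbb R^d$ and $q\in\Delta$. There is a $z$, depending continuously on $q$, with $\mathbb Ep(z+\xi a)=q$.*

*Proof.* Write $V(z)=\mathbb E\operatorname{lse}(z+\Gamma)$ with $\Gamma$ Gaussian, and put $\pi_j(z):=e^{z_j-\operatorname{lse}(z)}$. Then $p_j(z)=\mathbb E\pi_j(z+\Gamma)$. The function $\pi_j$ is log-concave, so $p_j$ is log-concave by Lemma 7. The derivative of $\pi_j$ in the direction $a$ is $\pi_j(a_j-\langle\pi,a\rangle)$. This proves part 1.

By Jensen's inequality, for every $x\in\mathbb R^d$,
$$V(z+x)-V(z)=\mathbb E\log\sum_j\pi_j(z+\Gamma)e^{x_j}\le\log\sum_jp_j(z)e^{x_j}.$$
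For $x_j=\log(q_j/p_j(z))$ the right side vanishes. Hence $V^*(q)\ge\langle q,z+x\rangle-V(z)$, which is part 2.

For part 3, the function $z\mapsto\mathbb EV(z+\xi a)-\langle q,z\rangle$ is unchanged when the same constant is added to all coordinates. It is bounded below by
$$\max z-\langle q,z\rangle\ge(\min q)(\max z-\min z).$$
On the hyperplane $\sum_jz_j=0$ it is therefore coercive, and it is strictly convex there. Its minimizer on the hyperplane is unique and continuous in $q$. This point is a global minimizer, so the gradient vanishes at it. ∎

The next lemma bounds the error of one replacement by the amount the gradient moves.

**Lemma 2.** *There is $\eta=\eta(K)>0$ with the following property. Let $V$ and $p$ be as in Lemma 1, let $\|a\|_\infty\le\eta$, let $\xi$ be one of the $\xi_i$, and let $g$ be standard normal. Then for all $z\in\mathbb R^d$ and $q\in\Delta$,*
$$\big|\mathbb EV(z+\xi a)-\mathbb EV(z+ga)\big|\le\tfrac12\,\mathbb E\big\|\sqrt{p(z+\xi a)}-\sqrt q\big\|^2.$$

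*Proof.* Let $m$ be the larger of $\mathbb E|\xi|^3e^{7\eta|\xi|}$ and $\mathbb E|g|^3e^{7\eta|g|}$. For $\eta\le\min\{1,1/(14K)\}$ it is bounded in terms of $K$. We can therefore choose $\eta(K)$ so that $\eta m\le1/48$.

For real $u$ define
$$\psi(u):=V(z+ua),\quad f_j(u):=p_j(z+ua),\quad\ell_j:=\log f_j,\quad I(u):=\sum_jf_j(u)\,\ell_j'(u)^2.$$
We have $f_j''=f_j\big((\ell_j')^2+\ell_j''\big)$ and $\sum_jf_j''=0$. Since $\ell_j''\le0$ by Lemma 1,
$$\sum_jf_j|\ell_j''|=I.\tag{2}$$
Together with $\psi'=\sum_ja_jf_j$ and $|\ell_j'|\le2\eta$, this gives
$$|\psi'''|\le\eta\sum_j|f_j''|\le2\eta I,\qquad|I'|=\Big|\sum_jf_j\big((\ell_j')^3+2\ell_j'\ell_j''\big)\Big|\le6\eta I.$$
Thus $I(u)\le e^{6\eta|u|}I(0)$. The first two moments of $\xi$ and $g$ agree, so Taylor's formula yields
$$|\mathbb E\psi(\xi)-\mathbb E\psi(g)|\le\tfrac23\eta m\,I(0)\le I(0)/72.\tag{3}$$

It remains to bound $I(0)$. Put $h:=\sqrt f$. Then
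$$h_j'=\tfrac12h_j\ell_j',\qquad h_j''=h_j\big(\tfrac12\ell_j''+\tfrac14(\ell_j')^2\big).$$
In particular $\|h'(0)\|^2=I(0)/4$, and (2) gives $\sum_jh_j|h_j''|\le3I/4$. Also $|h_j'|\le\eta h_j$, so
$$|h_j'(u)-h_j'(0)|\le2\eta e^{\eta|u|}h_j(u).$$
Consequently,
$$\Big|\frac{d}{du}\|h'(u)-h'(0)\|^2\Big|\le4\eta e^{\eta|u|}\sum_jh_j(u)|h_j''(u)|\le3\eta e^{7\eta|u|}I(0).$$
Integration gives $\|h'(u)-h'(0)\|^2\le3\eta|u|e^{7\eta|u|}I(0)$, and then
$$\|h(u)-h(0)-uh'(0)\|^2\le3\eta|u|^3e^{7\eta|u|}I(0).$$
As $\xi$ has mean zero and variance one, $\mathbb E\|h(0)+\xi h'(0)-\sqrt q\|^2\ge I(0)/4$. By the triangle inequality,
$$\big(\mathbb E\|h(\xi)-\sqrt q\|^2\big)^{1/2}\ge\big(\tfrac12-\sqrt{3\eta m}\big)\sqrt{I(0)}\ge\tfrac14\sqrt{I(0)}.$$
Substituting this into (3) proves the claim. ∎

**Proof of Theorem 1.** Fix $y$ and put $T:=y+\sum_k\xi_ka_k$. Let $\mathbb E_k$ denote expectation given $\xi_1,\dots,\xi_k$. Consider any $\Delta$-valued martingale $q_0,\dots,q_n$ for this filtration, and define
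$$D_k:=\mathbb E_{k-1}\big[\xi_k\langle q_k,a_k\rangle-V_k^*(q_k)\big]+V_{k-1}^*(q_{k-1}),\qquad J_k:=\mathbb E_{k-1}\mathrm{KL}(q_k\|q_{k-1}).$$
The martingale property gives $\mathbb E\,\xi_k\langle q_n,a_k\rangle=\mathbb E\,\xi_k\langle q_k,a_k\rangle$. Hence
$$\mathbb E\big[\langle q_n,T\rangle-V_n^*(q_n)\big]=\langle q_0,y\rangle-V_0^*(q_0)+\sum_k\mathbb ED_k.\tag{4}$$
With $\operatorname{Ent}$ denoting Shannon entropy, the same property gives
$$\sum_k\mathbb EJ_k=\operatorname{Ent}(q_0)-\mathbb E\operatorname{Ent}(q_n)\le\log d.\tag{5}$$
We apply these relations to two different martingales.

*Upper bound.* Take $q_k:=\mathbb E_k\nabla V_n(T)$. The left side of (4) equals $\mathbb EV_n(T)$, and $\langle q_0,y\rangle-V_0^*(q_0)\le V_0(y)$.

Condition on $\xi_1,\dots,\xi_{k-1}$. Use part 3 of Lemma 1, with $a=0$, to choose $z$ with $\nabla V_{k-1}(z)=q_{k-1}$. Put
$$\psi(u):=V_k(z+ua_k),\qquad f(u):=\nabla V_k(z+ua_k).$$
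Then $V_{k-1}^*(q_{k-1})=\langle q_{k-1},z\rangle-\mathbb E_{k-1}\psi(g_k)$. Part 2 of Lemma 1 gives
$$V_k^*(q_k)\ge\langle q_k,z+\xi_ka_k\rangle-\psi(\xi_k)+\mathrm{KL}(q_k\|f(\xi_k)).$$
The terms linear in $z$ cancel in $D_k$, because $\mathbb E_{k-1}q_k=q_{k-1}$. Therefore
$$D_k\le\mathbb E_{k-1}[\psi(\xi_k)-\psi(g_k)]-\mathbb E_{k-1}\mathrm{KL}(q_k\|f(\xi_k)).$$
By Lemma 2, the first term is at most
$$\begin{aligned}\tfrac12\mathbb E_{k-1}\big\|\sqrt{f(\xi_k)}-\sqrt{q_{k-1}}\big\|^2&\le\mathbb E_{k-1}\big\|\sqrt{f(\xi_k)}-\sqrt{q_k}\big\|^2+\mathbb E_{k-1}\big\|\sqrt{q_k}-\sqrt{q_{k-1}}\big\|^2\\&\le\mathbb E_{k-1}\mathrm{KL}(q_k\|f(\xi_k))+J_k.\end{aligned}$$
Thus $D_k\le J_k$. Now (4) and (5) give $\mathbb EV_n(T)\le V_0(y)+\log d$.

*Lower bound.* Start from $q_0:=\nabla V_0(y)$. Given $q_{k-1}$, use part 3 of Lemma 1 to choose $z$ with $\mathbb E_{k-1}\nabla V_k(z+\xi_ka_k)=q_{k-1}$. Set $q_k:=\nabla V_k(z+\xi_ka_k)$. This defines a martingale. With $\psi(u):=V_k(z+ua_k)$ for this new $z$,
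$$V_k^*(q_k)=\langle q_k,z+\xi_ka_k\rangle-\psi(\xi_k),\qquad V_{k-1}^*(q_{k-1})\ge\langle q_{k-1},z\rangle-\mathbb E_{k-1}\psi(g_k).$$
Hence, by Lemma 2,
$$D_k\ge\mathbb E_{k-1}[\psi(\xi_k)-\psi(g_k)]\ge-J_k/2.$$
The left side of (4) is at most $\mathbb EV_n(T)$, and now $\langle q_0,y\rangle-V_0^*(q_0)=V_0(y)$. Therefore $\mathbb EV_n(T)\ge V_0(y)-\tfrac12\log d$.

Finally, $0\le\operatorname{lse}-\max\le\log d$, so the two expected maxima differ by at most $2\log d$. Undoing the scaling gives $C_K=2/\eta$. ∎

## B Proof of Theorem 2

From now on $\mu=0$ and $S_k:=X_1+\dots+X_k$. The distance $\zeta$ depends only on the two laws and satisfies the triangle inequality. It is at most $\mathbb E\|U-W\|_\infty$ under any coupling. An independent summand can be absorbed into the shift $y$, so
$$\zeta(U+U',W+W')\le\zeta(U,W)+\zeta(U',W')\tag{6}$$
whenever $U'$ is independent of $U$ and $W'$ is independent of $W$. We begin with bounded vectors.

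**Lemma 3.** *If $\|X_1\|_\infty\le A$, then $\zeta(S_k,\sqrt k\,G)\le CAL$ for every $k\ge1$.*

*Proof.* Let $\Pi(s,X)$ denote a sum of a Poisson$(s)$ number of independent copies of $X$.

*Poissonization.* Fix $y$ and put $e_i:=\mathbb E\max(S_i+y)$. This sequence is nondecreasing by Jensen's inequality. Exchangeability gives $\mathbb E[(1+1/i)S_i\mid S_{i+1}]=S_{i+1}$. Jensen's and Hoeffding's inequalities then yield, for $i\ge1$,
$$e_{i+1}\le\mathbb E\max\big((1+1/i)S_i+y\big)\le e_i+\frac{\mathbb E\|S_i\|_\infty}{i}\le e_i+CA\sqrt{L/i}.$$
Also $e_1\le e_0+A$. Summing gives $|e_i-e_k|\le CA\sqrt L\,|\sqrt i-\sqrt k|$ for all $i\ge0$. A Poisson$(k)$ variable $\nu$ satisfies $\mathbb E|\sqrt\nu-\sqrt k|\le\mathbb E|\nu-k|/\sqrt k\le1$. Hence
$$\zeta(S_k,\Pi(k,X_1))\le CA\sqrt L.\tag{7}$$

*Doubling.* By thinning, $\Pi(s,X_1)$ has the law of $\sum_{i\le\nu}\chi_iX_i$. Here $\nu$ is Poisson$(2s)$, the $\chi_i$ are Bernoulli$(1/2)$, and all variables are independent. Let $\theta_i$ be further independent variables with values $\pm1/\sqrt2$ and mean $1/2$. Both $\chi_i$ and $\theta_i$ have mean $1/2$ and variance $1/4$.

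Condition on $\nu$ and on the $X_i$, and absorb $\frac12\sum_{i\le\nu}X_i$ into the shift. Apply Theorem 1 with $a_i=X_i/2$, once to the multipliers $2\chi_i-1$ and once to $2\theta_i-1$. The Gaussian sum is the same both times, so
$$\zeta\big(\Pi(s,X_1),\Pi(2s,\theta_1X_1)\big)\le CAL.$$
The vector $\theta_1X_1$ is centered, is bounded by $A/\sqrt2$, and has covariance $\Sigma/2$. After $r$ iterations,
$$\zeta\big(\Pi(k,X_1),\Pi(2^rk,\theta_1\cdots\theta_rX_1)\big)\le CAL\sum_{i\ge0}2^{-i/2}.\tag{8}$$
The second vector in (8) is centered, has covariance $k\Sigma$, and has jumps bounded by $2^{-r/2}A$. Its characteristic function therefore converges to that of $\sqrt k\,G$ as $r\to\infty$. The second moments stay bounded, so the expected shifted maxima converge for every $y$. Combining (7) and (8) completes the proof. ∎

Unbounded coordinates are truncated at a level that does not depend on $d$.

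**Lemma 4.** *Under Assumption 1 we can write $X_i=X_i'+X_i''$, where the pairs $(X_i',X_i'')$ are i.i.d. and centered, and*
$$\|X_i'\|_\infty\le2\tau,\qquad\mathbb E\max_j\sum_{i\le n}|X_{ij}''|\le\frac{C\tau L}{\log n},\qquad n\max_j\mathbb E(X_{1j}'')^2\le C\tau^2.$$
*Moreover,*
$$\zeta(S_k,\sqrt k\,G)\le C\tau L\quad\text{for all }k\le n.\tag{9}$$

*Proof.* For $\alpha=\infty$ take $X_i''=0$. Otherwise let $X_{ij}''$ be $X_{ij}\mathbb 1\{|X_{ij}|>\tau\}$ minus its mean. Put $R_{ij}:=|X_{ij}|\mathbb 1\{|X_{ij}|>\tau\}$ and $s:=(\log n)/\tau$. For $x>\tau$ we have $(x/B)^\alpha\ge2sx\ge sx+\log n$. Thus $\mathbb Ee^{sR_{ij}}\le1+2/n$, and it follows that
$$\mathbb E\max_j\sum_iR_{ij}\le\frac1s\log\sum_j\mathbb Ee^{s\sum_iR_{ij}}\le\frac{L+2}{s},\qquad n\,\mathbb ER_{ij}^2\le\frac4{s^2}.$$
The stated moment bounds follow from $|X_{ij}''|\le R_{ij}+\mathbb ER_{ij}$ and $\mathbb E(X_{ij}'')^2\le\mathbb ER_{ij}^2$.

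For (9), write $G=G'+G''$, where $(G',G'')$ is centered Gaussian with the covariance of $(X_1',X_1'')$. Lemma 3 bounds $\zeta(\sum_{i\le k}X_i',\sqrt k\,G')$ by $C\tau L$. The remainders satisfy
$$\mathbb E\Big\|\sum_{i\le k}X_i''\Big\|_\infty\le C\tau L,\qquad\sqrt k\,\mathbb E\|G''\|_\infty\le C\tau\sqrt L.\qquad∎$$

To pass to probabilities, put $z^+:=(z,-z,0)\in\mathbb R^{2d+1}$ and $\bar\zeta(U,W):=\zeta(U^+,W^+)$. The map $z\mapsto z^+$ is linear, and it preserves both the sup-norm and Assumption 1. All the preceding bounds therefore hold for $\bar\zeta$, with larger constants.

**Lemma 5.** *For $l,u\in\mathbb R^d$ let $M(z):=\max_j\max\{z_j-u_j,\ l_j-z_j\}$. For all real $x$ and all $h>0$,*
$$\mathbb P\{M(U)>x\}\le\mathbb P\{M(W)>x-h\}+2\bar\zeta(U,W)/h.$$

*Proof.* We have
$$\mathbb 1\{M>x\}\le\frac{(M-x+h)_+-(M-x)_+}{h}\le\mathbb 1\{M>x-h\}.$$
Each of the two positive parts has the form $\max(z^++y)$. ∎

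**Proof of Theorem 2.** The bound on $\zeta$ is (9) with $k=n$, divided by $\sqrt n$. In the same way,
$$\bar\zeta(Z,G)\le C\tau L/\sqrt n=C\sqrt{\delta/L}.$$
By Lemma 8, the distribution function of $M(G)$ is Lipschitz with constant $C\sqrt L$. Lemma 5, applied in both directions, gives
$$\big|\mathbb P\{M(Z)\le0\}-\mathbb P\{M(G)\le0\}\big|\le C\sqrt L\,h+C\sqrt{\delta/L}\,/h.$$
Take $h=\delta^{1/4}/\sqrt L$. ∎

## C Proof of Theorem 3

Put $F(x):=\mathbb P\{\|G\|_\infty\le x\}$ and $Z(w):=n^{-1/2}\sum_iw_iX_i$. We treat sign weights first, using two independent replicates as in Hoeffding (1952).

**Lemma 6.** *Let $w$ follow scheme (a) or consist of independent random signs. Put $\hat F(x):=\mathbb P^\flat\{\|Z(w)\|_\infty\le x\}$. If $\delta\to0$, then $\sup_x|\hat F(x)-F(x)|\to0$ in probability.*

*Proof.* Fix $w,w'\in\{\pm1\}^n$ and put $r:=\langle w,w'\rangle/n$. Let $(G,\tilde G)$ be centered Gaussian with both covariances equal to $\Sigma$ and with cross-covariance $r\Sigma$.

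Group the indices by the value of $(w_i,w_i')$. This writes $(Z(w),Z(w'))$ as a sum of at most four independent terms, each of which is a normalized sum of i.i.d. vectors in $\mathbb R^{2d}$. By (6) and (9), its $\bar\zeta$-distance from $(G,\tilde G)$ is at most $C\tau L/\sqrt n$. As in the proof of Theorem 2, the probabilities of rectangles differ by at most $C\delta^{1/4}$. Lemma 9 now gives
$$\mathbb P\{\|Z(w)\|_\infty\le x,\ \|Z(w')\|_\infty\le x\}\le F(x)^2+|r|+C\delta^{1/4}.$$
The same rectangle bound with $w'=w$ gives $|\mathbb P\{\|Z(w)\|_\infty\le x\}-F(x)|\le C\delta^{1/4}$.

Average both bounds over independent draws of $w$ and $w'$. This yields
$$\sup_x\mathbb E\big(\hat F(x)-F(x)\big)^2\le C\delta^{1/4}+\mathbb E|r|.$$
Here $\mathbb Er^2=1/(P-1)$ under scheme (a), and $\mathbb Er^2=1/n$ for independent signs. So the right side tends to zero. Since $F$ is continuous and $\hat F$ is monotone, applying the bound on a finite grid of quantiles of $F$ gives uniform convergence. ∎

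**Proof of Theorem 3.** Under scheme (a) the weights sum to zero. Hence $Z^\flat=Z(w)$, and Lemma 6 applies directly.

For the other two schemes, let $\bar\zeta^\flat$ be the distance between conditional laws given the data. Bars over $X'$ and over weights denote averages. In the notation of Lemma 4 put $a_i:=X_i'-\bar X'$, so that $\|a_i\|_\infty\le4\tau$ and $\sum_ia_i=0$. Then
$$\sqrt n\,Z^\flat=\sum_iw_ia_i+\sum_i(w_i-\bar w)X_i''.$$
In both schemes $\mathbb E\|w\|_\infty\le C\log n$. By Lemma 4, the last sum has expected sup-norm at most $C\tau L$.

The first sum is within $C\tau L$ of $\sum_ig_ia_i$ in $\bar\zeta^\flat$. For scheme (b) this is Theorem 1. For scheme (c) it is Lemma 3, because $\sum_iw_ia_i$ is then a sum of $n$ i.i.d. draws from $a_1,\dots,a_n$.

Now let $\varepsilon$ be a vector of independent random signs. We have
$$\sqrt n\,Z(\varepsilon)=\sum_i\varepsilon_ia_i+\bar\varepsilon\sum_iX_i'+\sum_i\varepsilon_iX_i''.$$
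The middle term has expected sup-norm at most $C\tau\sqrt L$, by Hoeffding's inequality and $\mathbb E|\bar\varepsilon|\le n^{-1/2}$. The last term has expected sup-norm at most $C\tau L$. By Theorem 1, the first term is within $C\tau L$ of $\sum_ig_ia_i$. Therefore
$$\mathbb E\,\bar\zeta^\flat(Z^\flat,Z(\varepsilon))\le C\sqrt{\delta/L}.$$
Apply Lemma 5 conditionally, in both directions, with $h=\delta^{1/4}/\sqrt L$. Then use Lemma 6 for $Z(\varepsilon)$ and the Lipschitz bound on $F$. For all three schemes we obtain
$$\sup_x\big|\mathbb P^\flat\{\|Z^\flat\|_\infty\le x\}-F(x)\big|\to0\quad\text{in probability}.\tag{10}$$
Together with Theorem 2 this proves the first claim.

For a small $s>0$ choose $x_\pm$ with $F(x_\pm)=1-\gamma\pm s$. By (10), $x_-\le\hat q\le x_+$ with probability tending to one. By Theorem 2, the coverage lies within $s+o(1)$ of $1-\gamma$. Let $s\to0$. ∎

## D Proof of Theorem 4

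Take the distribution (1). Its coordinates are centered and have variance at least one. For $\alpha=\infty$ they are bounded by $3$. For finite $\alpha$,
$$\mathbb Ee^{(|Y_j|/2)^\alpha}\le2,\qquad\mathbb Ee^{(t\beta|Q_k|/4)^\alpha}\le1+\frac{\lambda}{2n}\sqrt n\le2.$$
The triangle inequality for Orlicz norms gives Assumption 1 with $B=6$.

The condition $\liminf\delta>0$ forces $\lambda\to\infty$. Let $\Phi$ be the standard normal distribution function, and define $x_n$ by $2D(1-\Phi(x_n))=1$. Then $x_n\sim\sqrt{2\lambda}$. Recall that $b=t\lambda/\sqrt n$, and put
$$\kappa:=x_nb\asymp\min\{\sqrt\delta,\ tn^{1/10}\}.$$
Thus $\liminf\kappa>0$, and $\kappa\to\infty$ when $\delta\to\infty$.

For weights $c\in\mathbb R^n$, the form of (1) gives $\|Z(c)\|_\infty=A_1(c)+A_2(c)$, where
$$A_1(c):=\max_j\frac1{\sqrt n}\Big|\sum_ic_iY_{ij}\Big|,\qquad A_2(c):=\max_k\frac t{\sqrt n}\Big|\sum_ic_i\beta_iQ_{ik}\Big|.$$
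The statistic $Z$ corresponds to $c=\mathbf 1$, and $Z^\flat$ corresponds to $c=w-\bar w\mathbf 1$.

*The first maximum.* Call $c$ regular if $\|c\|_\infty\le\log^2n$ and $|\,\|c\|^2/n-1|\le n^{-9/20}$. Let $c,c'$ be two independent draws from any of the three schemes. Then
$$\|c\|_\infty=O_{\mathbb P}(\log n),\qquad\|c\|^2=n+O_{\mathbb P}(\sqrt n),\qquad\langle c,c'\rangle=o_{\mathbb P}(n).$$
With probability tending to one, both vectors are therefore regular and $\|c\pm c'\|^2\le3n$.

Fix such a pair and a real $u$, and put $x:=x_n+u/x_n$. Since $x^2=O(n^{2/5})$, Lemma 10 gives, uniformly over regular $c$,
$$D\,\mathbb P\Big\{\Big|\sum_ic_iY_{i1}\Big|>x\sqrt n\Big\}\to e^{-u}.$$
If this event occurs for both $c$ and $c'$, then one of the two sums with weights $c\pm c'$ exceeds $2x\sqrt n$ in absolute value. By Hoeffding's inequality this has probability at most $4e^{-2x^2/3}=o(1/D)$.

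The $D$ columns of $Y$ are independent. With $\Lambda(u):=\exp(-e^{-u})$, it follows that
$$\mathbb P\{A_1(c)\le x\}\to\Lambda(u),\qquad\mathbb P\{A_1(c)\le x,\ A_1(c')\le x\}\to\Lambda(u)^2.$$
The first limit also holds for $c=\mathbf 1$. So $x_n(A_1(\mathbf 1)-x_n)$ has the limit law $\Lambda$, and the distribution functions converge uniformly. For bootstrap weights, the two limits identify the first two moments of the conditional probability. Hence
$$\mathbb P^\flat\{A_1(c)\le x_n+u/x_n\}\to\Lambda(u)\quad\text{in probability}.\tag{11}$$

*The second maximum.* Let $N:=\sum_i\beta_i=(1+o_{\mathbb P}(1))\lambda/2$. Given the $\beta_i$, the probability that no column of $Q$ equals $2$ on all $N$ active rows is at most $\exp(-D\,3^{-N})$. This tends to zero in probability because $\frac12\log3<1$. Therefore
$$A_2(\mathbf 1)=(1+o_{\mathbb P}(1))\,b.\tag{12}$$
For bootstrap weights, the identity $|Q_{ik}-\frac12|=\frac32$ gives
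$$\Big|\sum_ic_i\beta_iQ_{ik}\Big|\le\frac12\Big|\sum_ic_i\beta_i\Big|+\frac32\sum_i|c_i|\beta_i.$$
Condition on a regular $c$ with $\sum_ic_i=0$. The first sum on the right has mean zero. The second has mean at most $(1+o(1))\lambda/2$, by the Cauchy–Schwarz inequality. Both have variance $O(\lambda)$. Thus
$$A_2(c)\le\big(\tfrac34+o_{\mathbb P}(1)\big)\,b.\tag{13}$$

*Coverage.* Define $u_\gamma$ by $\Lambda(u_\gamma)=1-\gamma$, and fix $s>0$. By (11) and (13), with probability tending to one,
$$\hat q\le x_n+(u_\gamma+s)/x_n+0.8\,b.$$
By (12), $\|Z\|_\infty\ge A_1(\mathbf 1)+0.9\,b$ with probability tending to one. Hence
$$\mathbb P\{\|Z\|_\infty\le\hat q\}\le\Lambda(u_\gamma+s-\kappa/10)+o(1).$$
Letting $s\to0$ proves both claims about coverage.

*Gaussian approximation.* The variables $Y_j$ and $t\beta Q_k$ are all uncorrelated, with variances $1$ and $t^2\lambda/n$ respectively. So $\|G\|_\infty$ is the sum of two maxima, each over the absolute values of $D$ independent normal variables. The first has the same limit law as $A_1(\mathbf 1)$, under the same normalization. The second equals $(\sqrt2+o_{\mathbb P}(1))b$. Compare the distribution functions of $\|Z\|_\infty$ and $\|G\|_\infty$ at $x_n+1.2\,b$ and use (12). This gives
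$$\varrho\ge\Lambda(\kappa/10)-\Lambda(-\kappa/10)-o(1),$$
which proves both claims about $\varrho$. ∎

## E Tools

We collect the published results used above.

**Lemma 7 (Prékopa, 1973).** *If $f(x,y)$ is log-concave on $\mathbb R^k\times\mathbb R^m$, then $x\mapsto\int f(x,y)\,dy$ is log-concave.*

**Lemma 8 (Nazarov, 2003; Lemma A.1 of Chernozhukov, Chetverikov and Kato, 2017).** *Let $W$ be a centered Gaussian vector in $\mathbb R^k$, $k\ge2$, with all variances at least one. For $y\in\mathbb R^k$ and $h>0$,*
$$\mathbb P\{W\le y+h\mathbf 1\}-\mathbb P\{W\le y\}\le Ch\sqrt{\log k}.$$

**Lemma 9 (Gebelein, 1941, in vector form).** *Let $(G,\tilde G)$ be centered Gaussian with both covariances equal to $\Sigma$ and with cross-covariance $r\Sigma$. For every square-integrable $f$,*
$$|\operatorname{Cov}(f(G),f(\tilde G))|\le|r|\operatorname{Var}f(G).$$

As in dimension one, this holds because the Hermite component of degree $k$ contributes $r^k$ times its variance to the covariance.

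**Lemma 10 (Feller, 1943, Theorem 1 for symmetric summands).** *There is a universal $c_0>0$ with the following property. Let $S$ have variance one and be a sum of independent symmetric variables, each bounded by $\rho$ in absolute value. For $1\le x\le c_0/\rho$,*
$$\mathbb P\{S>x\}=(1-\Phi(x))\,e^{O(\rho^2x^4)}\,(1+O(\rho x)),$$
*with universal implied constants.*
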